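# Personalization without Cluster Recovery: The Price of Unknown Clusters in Best-of-$K$ Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative best-of-$K$ selection, each of $m$ users picks one of $K$ generated responses in each of $T$ rounds, and the users fall into unknown preference clusters. Ma, Jiang, Zhao and Yu (2026) determined the minimax regret for known clusters. Their main guarantee for unknown clusters requires separated clusters and enough feedback for every user to fit a nonparametric reward function alone. We remove both requirements. For a fixed number of clusters whose members share only a ranking, we attain the known-cluster rate plus $\sqrt{KT}$ per user. For balanced clusters whose members share a reward function, we determine the minimax regret for all $m$, $T$ and $K$. It equals the known-cluster rate plus
$$\sqrt T\ \wedge\ K\,T^{\frac{1-\beta}{2}\vee\frac1{2+K\beta}}$$
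per user, where $\beta$ is the anti-concentration exponent. Both statements hold up to logarithmic factors. The curse of dimensionality is therefore paid by the population and not by each user.

## 1 Introduction

A frozen language model can be personalized by sampling $K$ responses and learning from feedback which one to show. Ma et al. (2026) model this as a nonparametric bandit with random candidate sets. For Lipschitz rewards in dimension $d$ with anti-concentration exponent $\beta$, they show that the minimax regret over $n$ interactions is, up to logarithms,
$$\mathcal R(n,K)=(Kn)^{\frac{d+1-\beta}{d+2}}\wedge n^{\frac{d+1-\beta}{d+2-\beta}}.$$
This is nearly linear when $d$ is large, so one user learns little alone. If $m$ users are known to rank responses in the same way, they can pool feedback, and the benchmark becomes $\mathcal R(mT,K)$.

For unknown clusters, Ma et al. estimate each user's reward function separately and then compare the estimates. Recovering clusters at separation $\xi$ in this way uses about $\xi^{-(d+2)/\beta}$ rounds per user. Each user thus faces the curse of dimensionality before collaboration starts. We ask what not knowing the clusters must cost.

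Work on clustered bandits does not answer this question. Gentile et al. (2014) assume linear rewards and a gap. Pal et al. (2023), Lee et al. (2023) and Lu and Zhang (2026) need no gap, but their arms are always available, so a user can test one arm repeatedly. Here a region of diameter $\Delta$ may be offered with probability only about $K\Delta^d$, and a user may never see most regions. Carlsson et al. (2026) allow users to share only an ordering, but take the possible orderings as known.

Our contributions are as follows.

(a) Section 3 treats the shared-ranking model of Ma et al. with no condition on separation, cluster sizes or the number of users. The regret is the known-cluster rate plus $\sqrt{KT}$ per user.

(b) Section 4 gives matching upper and lower bounds for balanced clusters with a shared reward function. The per-user price has three phases, never exceeds $\sqrt T$, and is not monotone in $K$.

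(c) The main tool for (b), Proposition 1, detects sparse disagreement between user types with the same order of samples as estimating the population's average reward.

The proofs are in Appendices A–D.

**Notation.** We write $\wedge$ and $\vee$ for minimum and maximum. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending on the parameters in our assumptions. The subscript $\log$ also hides a fixed power of $\log(2KmT)$. The constant $C$ may change between lines.

## 2 Best-of-$K$ Selection with Unknown Clusters

### 2.1 Settings

Let $\mathcal X$ be a compact Euclidean set of diameter at most one. In round $t\in[T]$, user $i\in[m]$ receives a fresh set $\mathcal D_{i,t}$ of $K\ge2$ independent draws from $\mathrm P_X$. Using everyone's earlier feedback, the policy selects $X_{i,t}\in\mathcal D_{i,t}$ and observes $Y_{i,t}\in[0,1]$. Given the past and the current candidates and selections, the rewards are independent with means $f_i(X_{i,t})$. Replacing each reward by a coin flip with that bias, we may assume that rewards are Bernoulli. The regret is
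$$R(\pi)=\sum_{i,t}\mathbb E\Big[\max_{x\in\mathcal D_{i,t}}f_i(x)-f_i(X_{i,t})\Big].$$

**Assumption 1.** $\mathrm P_X(B(x,h))\ge\underline c\,h^d$ for all $x\in\mathcal X$ and $h\in(0,1]$. The integer $d\ge1$ may be an intrinsic dimension.

**Assumption 2.** Each $f_i$ belongs to the class $\mathcal F$ of $C_L$-Lipschitz functions $f:\mathcal X\to[0,1]$ with $\mathrm P_X(y<f\le y+b)\le C_{\rm AC}b^\beta$ for all $y$ and all $b>0$. Here $\beta\in(0,1]$ and $C_L,C_{\rm AC}\ge1$.

The *rank* of $x$ under $f$ is $U_f(x)=\mathrm P_X(f\le f(x))$. Users $i$ and $j$ *share a ranking* if $U_{f_i}=U_{f_j}$ almost everywhere. This is the zero winner distance by which Ma et al. define clusters.

Our policies know $T$, the parameters above and $\mathrm P_X$. Knowledge of $\mathrm P_X$ idealizes the abundant unlabeled candidates that Ma et al. use for cluster detection.

### 2.2 Scales and Partitions

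Put $a(\Delta,u)=1\wedge(K\Delta^\beta/u)$ and $a(\Delta)=a(\Delta,1)$. Equating the two terms below gives
$$\mathcal R(n,K)=\max_{\Delta>0}\big\{n\Delta a(\Delta)\wedge\Delta^{\beta-d-1}\big\}.\tag{1}$$
Under any $f\in\mathcal F$, the ranks of the candidates are independent and uniform. Hence
$$\mathbb P(\text{all ranks are at most }u\text{ and the top two differ by at most }w)\le u^K(1\wedge Kw/u).\tag{2}$$

Fix a small constant $\theta\le1/200$ depending on $\beta$ and $C_{\rm AC}$. For $\Delta\le2$, let
$$p_\Delta=\underline c\,\{\theta\Delta/(5C_L)\}^d,\qquad N_\Delta=\Delta^\beta/p_\Delta\asymp\Delta^{\beta-d}.$$
There is a partition $\mathcal P_\Delta$ of $\mathcal X$ into *cells* of mass in $[p_\Delta,2p_\Delta]$ on which every $f\in\mathcal F$ varies by at most $\theta\Delta$. To obtain it, subdivide the Voronoi cells of a maximal $\theta\Delta/(2C_L)$-separated set. This is possible because Assumption 2 makes $\mathrm P_X$ atomless.

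Finally, let $L=C_0\log(2KmT/p_{1/T})$ for a large constant $C_0$. The constants $C$ in the proofs do not depend on $C_0$.

## 3 Collaboration under Shared Rankings

Suppose that the users have at most $r$ distinct rankings, where $r$ is known.

### 3.1 Methodology

We eliminate joint selection rules and never estimate a user's reward scale or cluster. Each rule is compared with a reference rule. Small disagreements in rank are evaluated on fine cells, and large ones on coarse cells.

The method builds on policy elimination with a minimax design (Dudík et al., 2011), implicit exploration (Neu, 2015) and chaining over resolutions (Cesa-Bianchi et al., 2017). Its importance weights use the marginal law of the selected candidate, so that rounds with an obvious winner also provide information.

Let $\mathcal G\subset\mathcal F$ be a finite $1/(16T)$-net in the supremum norm. Initially, $\mathcal V$ is the set of $\omega\in\mathcal G^m$ with at most $r$ distinct entries. Under $\omega$, user $i$ selects the candidate $X_i^\omega$ that maximizes $\omega_i$. For $\varepsilon=1,\frac12,\frac14,\dots$, run the following epoch.

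**Reference.** For $\omega^\circ,\omega\in\mathcal V$, let $W_i=U_{\omega_i^\circ}(X_i^{\omega^\circ})-U_{\omega_i^\circ}(X_i^\omega)\ge0$. Choose $\omega^\circ$ to minimize $\max_{\omega\in\mathcal V}m^{-1}\sum_i\mathbb EW_i^{1/\beta}$.

**Decomposition.** Let $\Delta_0\in[\varepsilon,1]$ solve $\Delta_0a(\Delta_0)=\varepsilon$. The scales are the numbers $\Delta=2^j\Delta_0<2$ with $j\ge0$. For a given $\omega$, let $E_{i,\Delta}$ be the event that $W_i>0$ and $\Delta$ is the smallest scale with $W_i\le\Delta^\beta$. For $c\in\mathcal P_\Delta$, put
$$b_i^+(c)=\mathbb P(E_{i,\Delta},\,X_i^\omega\in c),\qquad b_i^-(c)=\mathbb P(E_{i,\Delta},\,X_i^{\omega^\circ}\in c).$$

**Design.** Given a distribution $\lambda$ on $\mathcal V$, each user independently follows $\omega^\circ$ with probability $1/2$ and a draw from $\lambda$ otherwise. Let $\mu_i$ be the law of user $i$'s selection, and let $\gamma_\Delta=\varepsilon/(L^4N_\Delta)$. Choose $\lambda$ to minimize $\max_{\omega\in\mathcal V}\Phi(\omega,\lambda)$, where
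$$\Phi(\omega,\lambda)=\frac1m\sum_{\Delta}\sum_i\sum_{c\in\mathcal P_\Delta}\frac{\gamma_\Delta\{b_i^+(c)+b_i^-(c)\}}{\mu_i(c)+\gamma_\Delta}.$$

**Elimination.** Play this design, with fresh randomization in each round, for
$$t_\varepsilon=\Big\lceil L^7\varepsilon^{-2}\big\{K+(1\wedge r^2/m)\max_\Delta a(\Delta)N_\Delta\big\}\Big\rceil$$
rounds. From these rounds, compute
$$\widehat f_i(c)=\frac{\sum_tY_{i,t}\mathbf 1\{X_{i,t}\in c\}}{t_\varepsilon\{\mu_i(c)+\gamma_\Delta\}},\qquad \widehat V(\omega)=\frac1m\sum_{\Delta,i,c}\{b_i^+(c)-b_i^-(c)\}\widehat f_i(c).$$
Keep the $\omega$ with $\widehat V(\omega)\ge\max_{\mathcal V}\widehat V-\varepsilon/4$.

### 3.2 Theoretical Guarantee

**Theorem 1 (Regret under shared rankings).** Under Assumptions 1 and 2, for all $m,T,r\ge1$ and $K\ge2$, the policy above satisfies
$$R(\pi)\lesssim_{\log}r^2\,\mathcal R(mT/r^2,K)+m\sqrt{KT}.$$
The hidden constant does not depend on $r$.

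The first term exceeds $r\mathcal R(mT/r,K)$, the rate for $r$ known equal clusters, by at most the factor $r^{(1+\beta)/(d+2)}$. For fixed $r$, the bound is minimax optimal up to logarithms whenever its first term dominates, by the one-cluster lower bound in Theorem 3. For fixed $K$, this covers $m\lesssim T^{(d-2\beta)/(2+2\beta)}$. In high dimension the population can therefore be a large power of the horizon.

Once the population is large enough, average regret $\varepsilon$ needs only about $K/\varepsilon^2$ rounds per user. For $d\ge2$, the factor hidden in the second term is a fixed power of $L$. It is thus polynomial in $d$ and $\log(1/\underline c)$.

## 4 Collaboration under Shared Rewards

We now find the exact per-user price in the classical clustered model. Fix $\alpha\in(0,1/3]$. Let $\mathcal M_\alpha$ be the class of instances satisfying Assumptions 1 and 2 in which each reward function that occurs belongs to at least $\alpha m$ users. We call these functions *types*. Distinct types may be arbitrarily close. Constants may now depend on $\alpha$.

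### 4.1 Methodology

Users act as one group until evidence divides them. At each accuracy level, we either split the group without dividing a type, or certify that its members disagree on too few cells to matter.

#### 4.1.1 Splitting or Certifying a Group

**Proposition 1.** Consider $m'\le m$ users and $N\le1/p_{1/T}$ cells. Each type $z$ makes up at least a fraction $\alpha$ of these users and has mean reward $g_z(c)$ in cell $c$. In a round, each user may *probe* any set of at most $s$ cells. A probe returns at most one cell together with a Bernoulli reward from it. Each probed cell is returned with probability exactly $q$, and probes are independent.

For any $\tau\in[\theta/T,1]$, there is a procedure that lasts $\lesssim_{\log}(1+N/m')/(sq\tau^2)$ rounds and, with probability at least $1-e^{-L/2}$, returns one of the following:

1. a division of the users into two nonempty groups that divides no type;
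2. a vector $\widehat g$ such that $\#\{c:|g_z(c)-\widehat g(c)|>\tau\}<s$ for every type $z$.

When $s\ll N$, a user who explores evenly rarely meets the cells on which the types differ. The procedure first finds a few such cells in a sparse random sample of the cells. It then doubles this set repeatedly, using covariances across users, until every user can measure it accurately.

#### 4.1.2 The Policy

Each group holds an accuracy $\varepsilon$ and a set $\mathcal V\subset\mathcal F$. Initially there is one group, with $\varepsilon=1$ and $\mathcal V=\mathcal F$. An epoch starts by fixing any $g^\circ\in\mathcal V$, and ranks refer to $g^\circ$. If $\varepsilon\le1/T$, the group selects the $g^\circ$-winner for all remaining rounds. Otherwise it proceeds as follows.

**Layers.** For $\Delta\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots,1\}$ and $c\in\mathcal P_\Delta$, let $u_c=\mathrm P_X(g^\circ\le\sup_cg^\circ+\Delta)$. For $u\in\{2^{-j/K}:j\ge0\}$ and $u'=2^{-1/K}u$, the layer $(\Delta,u)$ consists of the cells with $u'<u_c\le u$. Write $a=a(\Delta,u)$ and set
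$$\kappa=\frac{\varepsilon}{L^3a\Delta},\qquad q_0=\tfrac12Kp_\Delta u'^{K-1},\qquad s=\lceil\kappa/q_0\rceil,\qquad q=\kappa/s,\qquad p=p_\Delta q/q_0.$$
The layer is *active* if $\kappa\le u^K/8$.

**Probes.** To probe at most $s$ cells of an active layer, mark each candidate lying in a probed cell $c$ with probability $p/\mathrm P_X(c)$. If exactly one candidate is marked and all the others have rank at most $u'$, select the marked one and record its reward. An extra coin lowers the probability of doing so to exactly $q$ per cell. In all other cases, select the $g^\circ$-winner.

**Update.** Apply Proposition 1 with $\tau=\theta\Delta$ to each active layer in turn. If the group splits, both parts restart the epoch with the current $\varepsilon$ and $\mathcal V$. Otherwise, keep those $g\in\mathcal V$ whose cell averages are within $\theta\Delta$ of $\widehat g$ on all but fewer than $s$ cells of each active layer, and halve $\varepsilon$.

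### 4.2 Theoretical Results

Define
$$\mathcal I(T,K)=\sqrt T\ \wedge\ K\,T^{\frac{1-\beta}{2}\vee\frac1{2+K\beta}}.$$

**Theorem 2 (Regret upper bound).** For all $m,T\ge1$ and $K\ge2$, on every instance in $\mathcal M_\alpha$, the policy above satisfies
$$R(\pi)\lesssim_{\log}\mathcal R(mT,K)+m\,\mathcal I(T,K).$$

**Theorem 3 (Lower bound).** Let $\mathrm P_X$ be uniform on a $d$-dimensional cube of diameter one, and let $C_L$, $C_{\rm AC}$ and $1/\underline c$ exceed constants depending on $d$. For all $m,K\ge2$ and $T\ge1$,
$$\inf_\pi\sup_{\mathcal M_\alpha}R(\pi)\gtrsim\mathcal R(mT,K)+m\,\mathcal I(T,K).$$
One cluster suffices for the first term, and two suffice for the second.

The price of unknown clusters is therefore additive, and its exponents do not involve $d$. It has three phases.

- **Small $K$.** If $K(1-\beta)<2$ and $K\le T^{\beta/2}$, then $\mathcal I\asymp KT^{1/(2+K\beta)}$. In the hard instances, types disagree about poor responses. These matter only when every candidate is poor, and good play rarely reveals them.
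- **Moderate $K$.** If $K(1-\beta)\ge2$ and $K\le T^{\beta/2}$, then $\mathcal I=KT^{(1-\beta)/2}$. Near-ties among the best candidates dominate.
- **Large $K$.** If $K\ge T^{\beta/2}$, then $\mathcal I=\sqrt T$. For a fixed number of clusters, this is the per-user order that Lee et al. (2023) and Lu and Zhang (2026) obtain when every arm is always available.

For $\beta=1$, the price is of order $T^{1/4}$ at $K=2$, polylogarithmic at $K\asymp\log T$, and $\sqrt T$ for $K\ge\sqrt T$. The known-cluster rate is nondecreasing in $K$. With many users and unknown clusters, a few more candidates can instead lower the minimax selection regret by a power of $T$.

## 5 Conclusion and Discussion

Collaboration in best-of-$K$ selection requires neither separation nor recovery of the clusters. The dimension determines how much feedback the population needs, and each user pays an additional price whose exponent is free of the dimension.

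The characterization is complete, up to logarithms, for balanced clusters with shared rewards. For shared rankings or unbalanced clusters, we only place the per-user price between $\mathcal I(T,K)$ and $\sqrt{KT}$. Our policies use exhaustive search and know $\beta$ and $\mathrm P_X$. Whether efficient or adaptive policies attain the same rates remains open.

## Appendix A: Proof of Theorem 1

Let $V(\omega)$ and $\operatorname{Reg}(\omega)$ be the expected one-round reward and regret of $\omega$, averaged over users. Every epoch that starts has $\varepsilon\ge1/T$. So there are at most $L$ epochs, each with at most $L$ scales.

**Step 1: the comparator.** In a cluster with rank function $U$, we have $f_i=\phi_i(U)$ almost everywhere, where $\phi_i$ is the quantile function of $f_i(X)$. Anti-concentration is equivalent to $\phi_i(v+w)-\phi_i(v)\ge(w/C_{\rm AC})^{1/\beta}$, and averaging preserves this inequality. Hence the cluster's mean reward function lies in $\mathcal F$ and has rank function $U$.

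Let $\omega^*$ assign to each cluster a net point nearest to this mean. Then $\operatorname{Reg}(\omega^*)\le1/(8T)\le\varepsilon/8$. We prove by induction that, at the start of each epoch,
$$\omega^*\in\mathcal V\quad\text{and}\quad\operatorname{Reg}(\omega)\le\varepsilon\ \text{ for all }\omega\in\mathcal V.\tag{3}$$

**Step 2: discretization.** Anti-concentration gives $|U_{\omega_i^*}-U_{f_i}|\le CT^{-\beta}$. With $\omega^*$ as the reference we would therefore have
$$W_i^{1/\beta}\le C\Big\{\max_{\mathcal D}f_i-f_i(X_i^\omega)+1/T\Big\}.$$
By (3), the chosen reference satisfies $m^{-1}\sum_i\mathbb EW_i^{1/\beta}\le C\varepsilon$ for all $\omega\in\mathcal V$.

By (2), $\mathbb P(E_{i,\Delta})\le a(\Delta)$. For $\Delta>\Delta_0$, we have $\Delta\le2W_i^{1/\beta}$ on $E_{i,\Delta}$. Thus $m^{-1}\sum_{i,\Delta}\Delta\,\mathbb P(E_{i,\Delta})\le C\varepsilon$, with $C$ independent of $\theta$.

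Let $\widetilde f_i(c)$ be the $\mu_i$-average of $f_i$ on $c$. Define $\widetilde V$ as $\widehat V$ with $\widetilde f$ in place of $\widehat f$. Since $f_i$ varies by at most $\theta\Delta$ on a cell,
$$|\widetilde V(\omega)-V(\omega)+V(\omega^\circ)|\le C\theta\varepsilon.\tag{4}$$

**Step 3: the design.** We claim that the chosen $\lambda$ satisfies
$$\max_{\omega\in\mathcal V}\Phi(\omega,\lambda)\le C\varepsilon/L.\tag{5}$$
The function $\Phi$ is continuous and convex in $\lambda$. By the minimax theorem, it suffices to bound $\mathbb E_{\omega\sim\lambda}\Phi(\omega,\lambda)$ for every $\lambda$.

Fix $i$ and $\Delta$, let $w=\Delta^\beta$, and take ranks under $\omega_i^\circ$. Put
$$\rho(c)=\frac{\mathbb E_{\omega\sim\lambda}\{b_i^+(c)+b_i^-(c)\}}{\mu_i(c)+\gamma_\Delta}.$$
The definition of $\mu_i$ gives $\rho(c)\le2$.

On $E_{i,\Delta}$ the two selected candidates are distinct. Each has rank within $w$ of the largest rank among the other $K-1$ candidates. At a point of rank $v$, the measure $b_i^++b_i^-$ therefore has $\mathrm P_X$-density at most
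$$K\{(v+w)^{K-1}-(v-w)_+^{K-1}\}.$$
The density of $\mu_i$ is at least $Kv^{K-1}/2$. For $v\ge Kw$, the ratio of these densities is at most $6Kw/v$.

For small $\theta$, ranks vary by at most $w$ on a cell. Hence $\rho(c)\le C(1\wedge Kw/v)$ for the rank $v$ of any point of $c$. The cells containing a point of rank below $1-2w-L/K$ contribute at most $Ke^{-L/2}/\gamma_\Delta\le N_\Delta$ in total. Consequently,
$$\sum_c\rho(c)\le N_\Delta+\frac C{p_\Delta}\int_{(1-2w-L/K)_+}^1\Big(1\wedge\frac{Kw}v\Big)dv\le CL^2N_\Delta.$$
The last inequality has three cases.

- If $Kw\ge1$, the interval has length at most $(L+2)w$.
- If $Kw<1$ and $K\ge2(L+2)$, the interval has length at most $(L+2)/K$, and $v\ge1/2$ on it.
- Otherwise, the integral is at most $Kw\{1+\log(1/w)\}\le CL^2w$.

Multiplying by $\gamma_\Delta$ and summing over the scales proves (5).

**Step 4: noise.** Fix $\Delta$ and write $\gamma=\gamma_\Delta$. A *pattern of size $k$* is a union $A$ of $k\ge1$ sets $H\times\{c\}$, where $c\in\mathcal P_\Delta$ and the sets $H$ are blocks of one partition of $[m]$. There are at most $m^m(m/p_\Delta)^k\le e^{(m+k)L/2}$ such patterns.

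The variable $t_\varepsilon\sum_{(i,c)\in A}\widehat f_i(c)$ is a sum of independent terms in $[0,1/\gamma]$, one for each user and round. Their second moments total at most $t_\varepsilon\sum_A1/(\mu_i(c)+\gamma)$. Also,
$$|\mathbb E\widehat f_i(c)-\widetilde f_i(c)|\le\gamma/(\mu_i(c)+\gamma).$$
Apply the Chernoff bound with parameter $\pm\gamma$, using $e^x\le1+x+x^2$ for $|x|\le1$. With probability at least $1-4e^{-L}$, every pattern of every size $k$ satisfies
$$\Big|\sum_{(i,c)\in A}\{\widehat f_i(c)-\widetilde f_i(c)\}\Big|\le\sum_{(i,c)\in A}\frac{2\gamma}{\mu_i(c)+\gamma}+\frac{(m+k)L}{t_\varepsilon\gamma}.\tag{6}$$

The array $b_i^\pm(c)$ depends on $i$ only through $(\omega_i,\omega_i^\circ)$, which takes at most $r^2\wedge m$ values. Its nonempty level sets $\{b^\pm>y\}$ are therefore patterns, and their sizes satisfy $\int k(y)\,dy\le(r^2\wedge m)a(\Delta)$. They are empty for $y\ge2Kp_\Delta$. Integrating (6) over $y$ and summing over the scales gives, for all $\omega\in\mathcal V$,
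$$|\widehat V(\omega)-\widetilde V(\omega)|\le2\Phi(\omega,\lambda)+\frac{CL^5}{t_\varepsilon\varepsilon}\sum_\Delta\big\{K\Delta^\beta+(1\wedge r^2/m)a(\Delta)N_\Delta\big\}\le\frac{C\varepsilon}L.$$

**Step 5: conclusion.** Combine this bound with (4). For small $\theta$ and large $C_0$, $\widehat V(\omega)$ is within $\varepsilon/16$ of $V(\omega)-V(\omega^\circ)$. So $\omega^*$ survives, and every survivor has regret at most $\varepsilon/8+\varepsilon/4+\varepsilon/8=\varepsilon/2$. This proves (3). The failure events contribute $O(1)$ to the expected regret.

If $d\ge2\beta$, then $a(\Delta)N_\Delta$ is largest at $\Delta_0$. If $d<2\beta$, it is $\lesssim K$ at every scale. An epoch therefore costs at most
$$m\varepsilon(T\wedge t_\varepsilon)\lesssim_{\log}\big(mT\varepsilon\wedge mK/\varepsilon\big)+\big\{mT\Delta_0a(\Delta_0)\wedge r^2\Delta_0^{\beta-d-1}\big\}.$$
By (1), the right side is at most $m\sqrt{KT}+r^2\mathcal R(mT/r^2,K)$. Summing over the epochs completes the proof. ∎

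## Appendix B: Proof of Theorem 2

For a possibly randomized selection rule $\pi$, let $\operatorname{Reg}_g(\pi)$ be its expected one-round regret under $g$. We maintain the following invariant for each group: $\mathcal V$ contains the type of every member, and
$$\operatorname{Reg}_g(\pi)\le\varepsilon\ \Longrightarrow\ \operatorname{Reg}_{g'}(\pi)\le2\varepsilon\qquad\text{for all }g,g'\in\mathcal V\text{ and all }\pi.\tag{7}$$
It holds initially and is inherited after a split. Splitting only increases the fraction of a type within its group.

There are at most $2/\alpha$ groups, $L$ epochs, $L$ scales per epoch and $L$ active layers per scale. So Proposition 1 is called $O(L^3)$ times. Its failures contribute $O(1)$ expected regret, and we ignore them below.

**Step 1: probes are valid and cheap.** A point in layer $(\Delta,u)$ has rank in $[u'-C\Delta^\beta,u]$. The number of cells in the layer therefore satisfies
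$$N\le C(u/K+\Delta^\beta)/p_\Delta\le CN_\Delta/a.\tag{8}$$
In an active layer, $p\le p_\Delta$ and $sp=2\kappa/(Ku'^{K-1})\le u'/(2K)$. Before the extra coin, a probed cell $c$ is returned with probability at least
$$Kp(u'-sp)^{K-1}\ge Kpu'^{K-1}/2=q.$$
The recorded candidate has law $\mathrm P_X(\cdot\mid c)$. Proposition 1 thus applies, with $g_z(c)$ the average of type $z$ over $c$.

Suppose a probe selects $x\in c$. Since $u'<u_c$, every other candidate has $g^\circ$-value at most $g^\circ(x)+2\Delta$. A loss occurs only if one of them lies in $\{g^\circ(x)<g^\circ\le g^\circ(x)+2\Delta\}$, a set of mass at most $C\Delta^\beta$. The $g^\circ$-regret of the probe is therefore at most
$$2\Delta\cdot sKpu'^{K-1}(1\wedge CK\Delta^\beta/u')\le C\kappa a\Delta\le\varepsilon.$$
By (7), each member has regret at most $2\varepsilon$ per round.

**Step 2: uncertified cells rarely matter.** Let $g$ and $g'$ survive an update. Call a cell of $\mathcal P_\Delta$ *bad* if its layer is inactive, or if it is one of the exceptional cells for $g$ or $g'$. On every other cell, $|g-g'|\le4\theta\Delta$ pointwise.

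Call a candidate *$\Delta$-contested* if it and at least one other candidate are within $\Delta$ of the largest $g^\circ$-value in the candidate set. Let $B_\Delta$ be the event that a bad cell contains a $\Delta$-contested candidate.

A given cell of layer $(\Delta,u)$ contains such a candidate with probability at most
$$2Kp_\Delta u^{K-1}(1\wedge CK\Delta^\beta/u)\le Cq_0a.$$
An active layer has at most $2(s-1)\le2\kappa/q_0$ bad cells. It thus contributes at most $C\kappa a=C\varepsilon/(L^3\Delta)$ to $\mathbb P(B_\Delta)$.

Now let $u$ be the largest level whose layer is inactive. A contested candidate in any inactive layer forces all ranks to be at most $u$, and the top two to differ by at most $C\Delta^\beta$. By (2), this has probability at most $Cu^Ka\le C\varepsilon/(L^3\Delta)$.

Let $\Delta^*$ be the largest scale at which $B_\Delta$ occurs, or zero if there is none. Then
$$\mathbb E\Delta^*\le\sum_\Delta\Delta\,\mathbb P(B_\Delta)\le C\varepsilon/L.$$

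**Step 3: the invariant is preserved.** Let $X^\circ$ be the $g^\circ$-winner, and let $X^\pi$ be selected by a rule with $\operatorname{Reg}_{g^\circ}(\pi)\le2\varepsilon$. Put $G=g^\circ(X^\circ)-g^\circ(X^\pi)$.

If $X^\pi\ne X^\circ$ and $\Delta^*<1$, take the smallest scale $\Delta$ with $\Delta\ge G$ and $\Delta>\Delta^*$. It is at most $\varepsilon+2G+2\Delta^*$. Both candidates are $\Delta$-contested, so neither lies in a bad cell. Hence
$$|(g-g')(X^\pi)-(g-g')(X^\circ)|\le8\theta(\varepsilon+2G)+2\Delta^*.\tag{9}$$
This inequality is trivial in the remaining cases. Its right side has mean at most $40\theta\varepsilon+C\varepsilon/L\le\varepsilon/4$.

Suppose that $\operatorname{Reg}_g(\pi)\le\varepsilon/2$, and let $\pi'$ be optimal for $g'$. By (7), both rules have $g^\circ$-regret at most $2\varepsilon$. Applying (9) to each gives
$$\operatorname{Reg}_{g'}(\pi)=\mathbb E[g'(X^{\pi'})-g'(X^\pi)]\le\mathbb E[g(X^{\pi'})-g(X^\pi)]+\varepsilon/2\le\varepsilon.$$
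This is (7) at accuracy $\varepsilon/2$. The true types survive by Proposition 1.

**Step 4: regret.** An active layer has $\varepsilon\le L^3u^Ka\Delta$. By Proposition 1 and (8), one call costs
$$\lesssim_{\log}mTu^Ka\Delta\ \wedge\ \big(ma/\Delta+\Delta^{\beta-d-1}\big).$$
Since $u^Ka\le a(\Delta)$, equation (1) bounds this by $\mathcal R(mT,K)+mQ$, where $Q=Tu^Ka\Delta\wedge a/\Delta$. Using $a\le1$ and $a\le K\Delta^\beta/u$ and taking geometric means gives
$$Q\le(Tu^K)^{1/2}\le\sqrt T,\qquad Q\le(K/u)(Tu^K)^{(1-\beta)/2}.$$

If $K(1-\beta)\ge2$, the second bound is largest at $u=1$. Otherwise it decreases in $u$. In that case, use the first bound for $u\le T^{-\beta/(2+K\beta)}$ and the second for larger $u$, obtaining $Q\le KT^{1/(2+K\beta)}$. In both cases, $Q\le\mathcal I(T,K)$.

The rounds with $\varepsilon\le1/T$ cost at most $2m$. Summing over the calls completes the proof. ∎

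## Appendix C: Proof of Proposition 1

The seed below uses two devices from sparse principal component analysis: diagonal thresholding (Johnstone and Lu, 2009) and exhaustive scanning (Berthet and Rigollet, 2013). The growth step is a truncated power iteration (Yuan and Zhang, 2013), run on random samples of doubling size in the spirit of Cohen et al. (2015). Splitting users at a gap follows Lee et al. (2023).

We use the median-of-means bound (Lugosi and Mendelson, 2019): a mean can be estimated to within $\zeta$, with probability $1-\delta$, from $C\lceil v/\zeta^2\rceil\lceil\log(1/\delta)\rceil$ independent copies of variance at most $v$. We assume $s\le N$, since otherwise any $\widehat g$ is valid.

**Step 1: reduction to a witness.** Let $\alpha_z$ be the fraction of type $z$, and let $\bar g=\sum_z\alpha_zg_z$. Divide the cells into at most $2N/s$ blocks of size at most $s$. Let every user probe a uniformly random block in each round. By Bernstein's inequality, $\lceil CLN/(m'sq\tau^2)\rceil$ rounds give an importance-weighted estimate with $\|\widehat g-\bar g\|_\infty\le\tau/2$. The procedure returns this $\widehat g$ if the steps below produce no split.

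Define vectors of dimension at most $1/\alpha$, and their counting function, by
$$h_c=\big(\sqrt{\alpha_z}\{g_z(c)-\bar g(c)\}\big)_z,\qquad\nu(y)=\#\{c:\|h_c\|\ge y\}.$$
Let $y_0=\sqrt\alpha\,\tau/2$. If $\nu(y_0)<s$, then $\widehat g$ is valid. It remains to produce a split when $\nu(y_0)\ge s$, and never to produce an invalid one.

Suppose $\nu(y_0)\ge s$. Choose $y\in\{2^jy_0:j\ge0\}$ to maximize $y^2\{\nu(y)\wedge s\}$. Round $\nu(y)\wedge s$ down to a power of two $S$. Maximality gives $\nu(2^jy)\le2S4^{-j}$ for $j\ge1$. Hence
$$S\le s,\qquad y\le1,\qquad Sy^2\ge sy_0^2/2,\tag{10}$$
$$\nu(y)\ge S,\qquad\nu(Ry)\le8S/R^2\quad\text{for }R\ge2.\tag{11}$$
The procedure makes $L$ independent attempts for each of the at most $L^2$ dyadic pairs $(y,S)$ satisfying (10). We show that an attempt succeeds with probability at least $1/2$ if its pair also satisfies (11). Put $\eta=L^{-2}$.

**Step 2: measuring inner products.** For $k\le S$, a *$k$-test* is a vector $\sigma\in\{0,\pm1\}^N$ with at most $k$ nonzero entries. Write
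$$g_z(\sigma)=k^{-1}\sum_c\sigma_cg_z(c),\qquad h(\sigma)=k^{-1}\sum_c\sigma_ch_c.$$
By (11), for $j\le S$ the $j$th largest norm $\|h_c\|$ is at most $3y\sqrt{S/j}$. Therefore
$$|g_z(\sigma)-\bar g(\sigma)|\le\|h(\sigma)\|/\sqrt\alpha\le Cy\sqrt{S/k}.\tag{12}$$

In a *session*, one user probes one block of at most $S$ cells for $t_0=\lceil1/(qSy^2)\rceil$ rounds. By (10), $t_0\le C/(sq\tau^2)$. Suppose a user of type $z$ runs one session on each of several disjoint blocks. For any $k$-test $\sigma$ supported on them, the signed sum of the rewards divided by $kqt_0$ is unbiased for $g_z(\sigma)$. Its variance is at most $1/(kqt_0)\le Sy^2/k$.

Draw two users independently and uniformly. Let each measure a $k$-test $\sigma$ and a $k'$-test $\sigma'$, all in separate sessions. For each test, take the difference between the two users' measurements. Half the product of the two differences has mean $\langle h(\sigma),h(\sigma')\rangle$. By (12), its variance is at most $CS^2y^4/(kk')$. Thus
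$$J=\frac{CS^2}{kk'\eta^2}(L+\log M)\tag{13}$$
draws estimate any $M$ such inner products on the same blocks to within $\eta y^2$, with probability at least $1-e^{-L}$.

**Step 3: random pools.** Let $k_0$ be the minimum of $S$ and the first power of two above $L^{14}(1+S^2/N)$. Since $S\le N$, we have $k_0\ge S^2/N$. For $k=k_0,2k_0,\dots,S$, form a pool $\mathcal Q_k$ by including each cell independently with probability $k/S$. Let $Z_k$ be the convex hull of $h(\sigma)$ over the $k$-tests supported in $\mathcal Q_k$.

We claim that, with probability at least $3/4$:

- $|\mathcal Q_k|\le2kN/S$ for every $k$;
- $\mathcal Q_{k_0}$ contains at least $k_0/2$ cells with $\|h_c\|\ge y$;
- every $Z_k$ is within Hausdorff distance $\eta y$ of $Z_S$.

For $k=S$ there is nothing to prove. For $k<S$ we have $k\ge L^{14}$, and the first two statements follow from the Chernoff bound.

For the third, let $R=L^4$ and replace every $h_c$ of norm above $Ry$ by zero. By (11), these norms sum to at most $16Sy/R$. The replacement therefore moves $Z_S$ by at most $16y/R$, and each $Z_k$ by at most $16y/R$ in expectation. There are at most $L$ pools. By Markov's inequality, with probability at least $7/8$ no $Z_k$ moves by more than $128y/L^3$.

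Now work with the truncated vectors. Fix a unit vector $\xi$ and let $w_c=|\langle h_c,\xi\rangle|\le Ry$. Let $I$ index the $S$ largest values $w_c$, and let $b=\min_Iw_c$. The support function $H_k$ of $Z_k$ at $\xi$ is $k^{-1}$ times the largest sum of at most $k$ values $w_c$ from $\mathcal Q_k$. So $H_S=S^{-1}\sum_Iw_c$, and
$$\frac{\sum_{I\cap\mathcal Q_k}w_c}{k\vee|I\cap\mathcal Q_k|}\ \le\ H_k\ \le\ b+\frac1k\sum_{I\cap\mathcal Q_k}(w_c-b).$$
By Bernstein's inequality, with probability at least $1-e^{-L}$ both bounds are within $CRy\sqrt{L/k}\le Cy/L^{5/2}$ of $H_S$.

The support functions are $Ry$-Lipschitz in $\xi$. Take a union bound over the pools and over an $L^{-7}$-net of the sphere with at most $(3L^7)^{1/\alpha}$ points. Since the Hausdorff distance between compact convex sets is the largest difference of their support functions, the claim follows.

**Step 4: the seed.** We first choose a set $\mathcal Q\subset\mathcal Q_{k_0}$.

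- If $S^2\ge N$, take $\mathcal Q=\mathcal Q_{k_0}$. It has $\lesssim_{\log}S$ cells.
- If $S^2<N$, then $k_0\le4L^{14}$. Estimate $\|h_c\|^2$ for every $c\in\mathcal Q_{k_0}$ and keep up to $k_0$ cells with the largest estimates. By (13) with $k=k'=1$, this takes $\lesssim_{\log}(1+k_0N/S^2)S^2\lesssim_{\log}N$ sessions.

In both cases, $\mathcal Q$ fits into polylogarithmically many blocks and has at least $k_0/2$ cells of norm at least $y/2$. Take $\lceil k_0/2\rceil$ of these cells. In some coordinate their absolute values sum to at least $\alpha k_0y/4$. So some $k_0$-test on $\mathcal Q$ has $\|h(\sigma)\|\ge\alpha y/4$.

Estimate $\|h(\sigma)\|^2$ for all of the at most $(3N)^{k_0}$ such tests, and take the best. Its norm is at least $\alpha y/5$. By (13), this takes $\lesssim_{\log}S^2/k_0\le N$ sessions.

**Step 5: growth.** Given a $k$-test $\sigma$ on $\mathcal Q_k$ with $k<S$, estimate $\langle h_c,h(\sigma)\rangle$ for every $c\in\mathcal Q_{2k}$, one block at a time. By (13), the number of sessions is
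$$\lesssim_{\log}(1+kN/S^2)\,S^2/k\le2N.$$
Let $\sigma'$ be the $2k$-test on $\mathcal Q_{2k}$ that maximizes the resulting estimate of $\langle h(\sigma'),h(\sigma)\rangle$. By Step 3, $Z_{2k}$ contains a point within $2\eta y$ of $h(\sigma)$. Hence
$$\|h(\sigma')\|\ge\frac{\langle h(\sigma'),h(\sigma)\rangle}{\|h(\sigma)\|}\ge\|h(\sigma)\|-2\eta y-\frac{2\eta y^2}{\|h(\sigma)\|}.$$
While the norm is at least $\alpha y/6$, each step loses at most $C\eta y$. There are at most $L$ steps, so we end with an $S$-test satisfying $\|h(\sigma)\|\ge\alpha y/6$.

**Step 6: verification.** Every user estimates its own value $g_z(\sigma)$ to within $\zeta=\alpha^2y/30$. One session has variance at most $y^2$, so $CL$ sessions per user give failure probability at most $e^{-L}$. Sort the estimates, and split the group at a gap larger than $2\zeta$ if there is one.

Such a split divides no type. This conclusion does not use (11), so it holds in every attempt. If $\|h(\sigma)\|\ge\alpha y/6$, the at most $1/\alpha$ values $g_z(\sigma)$ span an interval of at least that length. They then have a gap of at least $5\zeta$, and a split occurs.

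**Step 7: time and failure probability.** Each stage of Steps 4 and 5 assigns $\lesssim_{\log}N$ sessions to uniformly drawn users. By the Chernoff bound, with probability at least $1-e^{-L}$ each user receives $\lesssim_{\log}1+N/m'$ sessions. Abandon an attempt if this bound or a bound on the pool sizes fails. Idle users probe the empty set. There are polylogarithmically many stages, which gives the stated duration.

With the right pair $(y,S)$, an attempt succeeds with probability at least $1/2$. All $L$ such attempts fail with probability at most $2^{-L}$. A union bound with Steps 1 and 6 completes the proof. ∎

## Appendix D: Proof of Theorem 3

We work on $[0,1]^d$, since rescaling changes only constants. We use Pinsker's inequality and two other standard facts (Lattimore and Szepesvári, 2020, Chapters 14–15). First, $\int\min(d\mathbb P,d\mathbb P')\ge\frac12\exp\{-\mathrm{KL}(\mathbb P,\mathbb P')\}$. Second, the divergence between two bandit histories is the expected sum of the divergences of the observed rewards.

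### D.1 A Staircase

Fix $\Delta$ and $u$ with $w=\Delta^\beta\le u\le1$, and write $a=a(\Delta,u)$. The *steps* are those slabs
$$J_k=\{u-(2k+1)w\le x_1\le u-2kw\},\qquad k\ge0,$$
that lie in the cube. Let $F$ be the continuous function of $x_1$ with $F(0)=0$, slope zero on the steps and slope one elsewhere.

Let $\psi$ be 8-Lipschitz, zero off the steps and bounded by $\Delta$ in absolute value. Suppose that, conditionally on each step, $\psi(X)$ has density at most $d/\Delta$. Define
$$g_\psi=\tfrac13+\tfrac18(F+\psi)\in[\tfrac5{24},\tfrac7{12}].$$
The heights of successive steps differ by $w\ge\Delta$. So $F+\psi$ lies in a given interval of length $b$ with probability at most
$$b+(b/w+3)\,w\,(1\wedge db/\Delta)\le2b+3d\,b^\beta.$$
Hence $g_\psi\in\mathcal F$. For two such functions, the divergence of one reward is at most $C\Delta^2$.

Call $J_k$ a *top step* if $k\le u/(4Kw)$. There are $\asymp1/a$ top steps. A step is *leading* if it contains the candidate with the largest $x_1$. If each top step has two designated subsets of mass $\gtrsim w$, then
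$$\mathbb P(\text{a top step is leading and both of its subsets contain candidates})\gtrsim u^Ka.\tag{14}$$
Indeed, for a top step $J_k$, all candidates have $x_1\le u-2kw$ with probability at least $u^K/2$. Given this, two disjoint groups of $\lfloor K/2\rfloor$ candidates hit the two subsets with probability $\gtrsim a^2$. These events are disjoint for different $k$.

### D.2 The Per-User Term

We choose $(\Delta,u)$ so that $Tu^K\Delta^2=1$ and $a/\Delta\ge\mathcal I(T,K)/2$.

- If $K(1-\beta)\ge2$ or $K\ge T^{\beta/2}$, take $u=1$ and $\Delta=T^{-1/2}$.
- Otherwise take $\Delta=(TK^K)^{-1/(2+K\beta)}$ and $u=K\Delta^\beta\le1$. Then $a=1$, and we use $K^{K/(2+K\beta)}\ge K/2$.

In both cases, all candidates have $x_1\le u+2\Delta$ with probability at most $e^2u^K$.

On each step, let $\psi$ be one period of the triangular wave in $x_1$ through the values $0,\Delta,-\Delta,0$. Pair the users. In each pair, independently and uniformly, give $g_\psi$ to one user and $g_{-\psi}$ to the other. A leftover user gets $g_\psi$. Each type has at least $m/3$ users.

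Fix one pair and the assignments of all other users. Let $\mathbb P$ and $\mathbb P'$ be the laws under the pair's two assignments, and let $\rho$ and $\rho'$ be the pair's regrets. The types differ only where $x_1\le u$. Selecting such a point costs at least $\Delta/8$ whenever some candidate has $x_1>u+2\Delta$. Therefore
$$\mathrm{KL}(\mathbb P,\mathbb P')\le C\Delta^2(Tu^K+\rho/\Delta)=C(1+\rho\Delta).$$

Apply (14) to the subsets $\{\psi\ge\Delta/2\}$ and $\{\psi\le-\Delta/2\}$. On that event, the regrets of any selection under the two types sum to at least $\Delta/8$. The candidates are independent of the past, so
$$\rho+\rho'\gtrsim Tu^Ka\Delta\,e^{-C(1+\rho\Delta)}=(a/\Delta)\,e^{-C(1+\rho\Delta)}.$$
Considering $\rho\le1/\Delta$ and $\rho>1/\Delta$ separately gives $\rho+\rho'\gtrsim a/\Delta$. Averaging over the assignments and summing over the pairs yields regret $\gtrsim m\mathcal I(T,K)$.

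### D.3 The Population Term

This rate is due to Ma et al. (2026). We include a proof for our class, with identical users and known $\mathrm P_X$.

Let $n=mT$ and $u=1$. Let $\Delta$ be $c_0$ times the maximizer in (1), for a small constant $c_0$. Tile each step by $B\asymp\Delta^{\beta-d}$ congruent boxes with sides in $[\Delta/4,\Delta/2]$, so that $B\ge2$. On each box $c$, let $\psi$ be a pyramid of height $\Delta$ and sign $\sigma_c$. The *core* of a box is the set where $|\psi|\ge\Delta/2$. It has a fraction $2^{-d}$ of the box's volume.

The top steps contain $N\asymp B/a$ boxes. Put
$$A=2\vee\lfloor2^{-d-2}(Kw\wedge B)\rfloor,\qquad\delta=1/(4A).$$
Make these boxes positive independently with probability $\delta$, and make all other boxes negative. Every user has reward function $g_\psi$.

Fix a user and a round. Let $E$ be the event that a top step is leading and at least $A$ of its cores contain candidates. Then $\mathbb P(E)\gtrsim a$. For $A=2$, this is (14). For $A\ge3$, the number of occupied cores of $J_0$ has mean at least $2A\ge6$ and variance at most its mean. Chebyshev's inequality then gives $\mathbb P(E)\ge1/3$.

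For a box $c$ of a top step, let $E_c$ be the event that $E$ occurs, $c$ lies in the leading step and $c$ contains a candidate. This requires a second candidate in the same step, so
$$\mathbb P(E_c)\le1\wedge(Kw/B)a\lesssim aA/N.$$

Let $\mathbb P_c^\pm$ be the law of the interaction given $\sigma_c=\pm1$, and let $v_c$ be the total variation distance between these two laws. Since $\mathbb P_c^-\le\mathbb P/(1-\delta)$, convexity gives $\sum_c\mathrm{KL}(\mathbb P_c^-,\mathbb P_c^+)\le Cn\Delta^2$. By Pinsker's inequality,
$$N^{-1}\sum_cv_c\le C\sqrt{n\Delta^2/N}\le Cc_0.$$

Condition on the user's current candidate set and change measure from $\mathbb P_c^+$ to $\mathbb P_c^-$. The probability that $E$ occurs and the policy selects from a positive box of the leading step is then at most
$$\frac\delta{1-\delta}\mathbb P(E)+\delta\sum_cv_c\,\mathbb P(E_c)\le\frac{\mathbb P(E)}7+Cc_0a.$$
On the other hand, the probability that $E$ occurs and some occupied core of the leading step is positive is at least $\{1-(1-\delta)^A\}\mathbb P(E)\ge\mathbb P(E)/5$.

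For small $c_0$, with probability $\gtrsim a$ such a core is offered and no positive box of the leading step is selected. The loss is then at least $\Delta/16$. The total regret is therefore $\gtrsim na\Delta\gtrsim\mathcal R(mT,K)$. Together with Section D.2, this proves the theorem. ∎
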